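# Robust estimation in a semimartingale regression from discrete data: arbitrary signal classes, and when white noise is least favourable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic signal is sampled $p$ times per period during $n$ periods. The noise is a centred semimartingale of which only a bound on the $q$-th moments of its stochastic integrals is known; $q=2$ is the basic assumption of Konev and Pergamenchtchikov. For an arbitrary signal class, an arbitrary squared metric loss and all $n$ and $p$, we describe all attainable robust risk functions within a factor 8. Penalized minimum contrast estimators attain them. For convex symmetric classes, linear targets and norm losses, the robust minimax risk lies between $\omega/4$ and $4\omega$, where $\omega$ is the value of an explicit extremal problem. For $q=2$ and infinite-dimensional Banach spaces of signals and targets, white noise is least favourable up to a constant in every linear problem if and only if the signal space has type 2 and the target space has cotype 2. We find the robust rates over Nikol'skii classes of continuous functions for all $L_v$ losses and all sampling frequencies, up to a logarithm in one boundary case. For $q=2$ and frequent sampling, linear estimators lose a power of $n$ on Hölder classes when $2<v<\infty$. Finally, for $q=2$ we construct bounded convex classes on which a noise with memory $n^{\epsilon}$ makes consistent estimation impossible, although the white noise risk is polynomially small.

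*Keywords:* Semimartingale regression; Discrete data; Robust risk; Complete class; Least favourable noise; Type and cotype.

*AMS Subject Classifications:* Primary 62G08, 62C20; Secondary 62G35, 46B07.

## 1 Introduction

We study the observation model
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,\quad y_0=\xi_0=0, \tag{1.1}$$
in which $S$ is an unknown 1-periodic function and $\xi$ is a semimartingale. Put $I_n(f)=\int_0^nf\,d\xi$. Fix $q\in[2,\infty)$ and $\varkappa>0$. Let $\mathcal Q_n$ be the family of all laws $Q$ of $\xi$ such that, for every nonrandom $f\in L_2[0,n]$,
$$\mathbf E_QI_n(f)=0,\qquad \big(\mathbf E_Q|I_n(f)|^q\big)^{2/q}\le\varkappa\int_0^nf^2(t)\,dt. \tag{1.2}$$
The data are
$$(y_{j/p})_{0\le j\le np}, \tag{1.3}$$
where $n,p\ge1$ are integers.

The signal is $S=S_x\in L_2[0,1]$, with $x$ in an arbitrary set $\Theta$. The target is a point $Tx$ of a metric space $(\mathcal E,\rho)$. It may be the signal itself, a derivative of it, or a functional. The robust risk of an estimator $\widetilde T$ and the robust minimax risk are
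$$\mathcal R^*(\widetilde T,x)=\sup_{Q\in\mathcal Q_n}\mathbf E_{Q,x}\,\rho^2(\widetilde T,Tx),\qquad \mathcal R^*=\inf_{\widetilde T}\sup_{x\in\Theta}\mathcal R^*(\widetilde T,x). \tag{1.4}$$
We call the problem *linear* if $\Theta$ is a convex symmetric subset of a vector space, $\mathcal E$ is a normed space, and $x\mapsto S_x$ and $T$ are linear.

Konev and Pergamenchtchikov [13, 14] studied this model with $q=2$, for Sobolev ellipsoids and the $L_2$ loss. Under two further conditions on the noise, they constructed adaptive procedures that attain the Pinsker constant. Barbu, Beltaief and Pergamenshchikov [2] and Pchelintsev, Pergamenshchikov and Povzun [20] continued this work for discrete data. Efficiency in these papers rests on the inequalities, valid for $q=2$,
$$\mathcal R^{w}\le\mathcal R^*\le\mathcal R^{lin}. \tag{1.5}$$
Here $\mathcal R^w$ is the minimax risk from the data (1.3) when $\xi$ is a Wiener process of intensity $\varkappa$, and $\mathcal R^{lin}$ is the robust minimax risk among linear estimators. For ellipsoids, Pinsker's theorem [21] makes the two ends of (1.5) agree. When they disagree, the method determines neither the robust risk nor a good estimator.

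Much is known about the two ends. Donoho, Liu and MacGibbon [10] compared them for quadratically convex orthosymmetric sets, and Donoho [8] did so for linear functionals on convex sets. Juditsky and Nemirovski [12] proved near-optimality of linear estimators on spectratopes under covariance bounds on the noise. Neykov determined the Gaussian risk of a bounded convex set under Euclidean loss [18], and constructed efficient near-optimal estimators for certain type 2 bodies [19].

Noise classes defined by moments appear in Krivosheev [15] for recovery on ellipsoids, in Marteau and Sapatinas [17] for signal detection, and in Li and Neykov [16] for regression with independent observations. We know of no earlier characterization of (1.4) for general classes and losses.

The purpose of this paper is to give such a characterization and to decide when the method (1.5) works. The results hold up to constants, and we do not obtain exact constants of Pinsker type. The bounds $q$ and $\varkappa$ are assumed known. The lower bounds use noises that are not martingales.

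Section 2 describes the noises used in the proofs. Section 3 characterizes the attainable risk functions. Section 4 computes the minimax risk of a linear problem and gives the type and cotype criterion. It also shows that short memory does not make white noise least favourable. Section 5 gives explicit convergence rates. The proofs are in Section 6, and auxiliary results are in the Appendix.

## 2 Examples

Put $\delta=\varkappa/n$. For $a\in\mathbb R^p$, let $f_a$ be the 1-periodic function equal to $\sqrt p\,a_l$ on the cell $((l-1)/p,l/p]$. Its norm in $L_2[0,1]$ is the Euclidean norm $|a|$. Define the folded data $Y\in\mathbb R^p$ and the vector $Ax\in\mathbb R^p$ by
$$\langle a,Y\rangle=\frac1n\int_0^nf_a\,dy,\qquad\langle a,Ax\rangle=\int_0^1f_aS_x\,dt .$$
Then $Y=Ax+z$, where $\langle a,z\rangle=I_n(f_a)/n$. By (1.2),
$$\mathbf E|\langle a,z\rangle|^q\le\delta^{q/2}\qquad\text{for all }|a|=1. \tag{2.1}$$
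A random vector satisfying (2.1), centred or not, will be called *admissible*.

### 2.1 Martingale and Ornstein–Uhlenbeck noises

A square integrable martingale with $d\langle\xi\rangle_t\le\varkappa\,dt$ satisfies (1.2) with $q=2$. So does the non-Gaussian Ornstein–Uhlenbeck process of [14], for a suitable $\varkappa$. A Wiener process satisfies (1.2) for every $q$, with $\varkappa$ depending on $q$.

### 2.2 Periodic interference

Let $z$ be centred and admissible, and put $\xi_t=\int_0^tf_z(s)\,ds$. Then $I_n(f)=\langle a,z\rangle$ for a nonrandom vector $a$, and the Cauchy–Schwarz inequality gives $|a|^2\le n\int_0^nf^2$. Thus (1.2) holds.

Under this noise $Y=Ax+z$, and the increment of $y$ over the $l$-th cell of each period is $Y_l/\sqrt p$. Consequently, each estimator $\widetilde T$ determines a map $\Phi:\mathbb R^p\to\mathcal E$ such that
$$\mathbf E\,\rho^2(\Phi(Ax+z),Tx)\le\mathcal R^*(\widetilde T,x) \tag{2.2}$$
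for every $x$ and every centred admissible $z$.

### 2.3 Uncorrelated noise

Let $q=2$. Take a Wiener process $W$ of intensity $\varkappa$, with folded vector $z^W\sim\mathcal N(0,\delta I)$, and put $W^\circ_t=W_t-\int_0^tf_{z^W}\,ds$. We have $\int f\,dW^\circ=\int(f-\Pi f)\,dW$, where $\Pi$ is the orthogonal projection of $L_2[0,n]$ onto the functions $f_a$. Hence $W^\circ$ is independent of $z^W$.

Let $z$ be centred and admissible, and let $\gamma\sim\mathcal N(0,\delta I-\operatorname{Cov}z)$, with $z,\gamma,W$ independent. Set
$$\xi_t=W_t^\circ+\int_0^tf_{z+\gamma}(s)\,ds. \tag{2.3}$$
Given $z$, $\gamma$ and the grid values of $W$, this is a concatenation of Brownian bridges plus a piecewise linear function. It is therefore a semimartingale. It has exactly the covariance of white noise:
$$\mathbf EI_n^2(f)=\varkappa\int_0^nf^2(t)\,dt. \tag{2.4}$$
If $z$ is Gaussian, then $\xi$ is a Wiener process. In all cases the data (1.3) are a function of $Ax+z+\gamma$ and $W^\circ$.

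## 3 Oracle inequalities

For a finite positive measure $\mu$ on the unit sphere of $\mathbb R^p$, with total mass $|\mu|$, define the contrast
$$H_\mu(z)=\delta^{-q/2}\int|\langle a,z\rangle|^q\,\mu(da).$$
It is convex and even, and
$$\mathbf EH_\mu(z)\le|\mu|\qquad\text{for every admissible }z. \tag{3.1}$$
For $q=2$ it is a weighted least squares criterion: $H_\mu(z)=z'Mz/\delta$, where $M\ge0$ is arbitrary and $|\mu|=\operatorname{tr}M$.

### 3.1 Arbitrary classes

Attach to each $x\in\Theta$ a penalty $b_x\ge0$ and a measure $\mu_x$. Put
$$J_x(y)=b_x+H_{\mu_x}(y-Ax),\qquad \mathbf c(x)=b_x+|\mu_x|.$$
We call this system *separating* if
$$\rho^2(Tx,Tx')\le2J_x(y)+2J_{x'}(y)\qquad\text{for all }x,x'\in\Theta,\ y\in\mathbb R^p. \tag{3.2}$$
For a tolerance $\eta>0$, the associated procedure is $T\widehat x$, where
$$J_{\widehat x}(Y)\le\inf_{x\in\Theta}J_x(Y)+\eta. \tag{3.3}$$
Lemma A.2 provides a measurable choice of $\widehat x$.

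**Theorem 3.1.** *Let $\Theta$, $T$, $\rho$, $n$, $p$ and $q$ be arbitrary.*

1. *For every separating system, $\mathcal R^*(T\widehat x,x)\le4\mathbf c(x)+2\eta$ for all $x\in\Theta$.*
2. *For every estimator $\widetilde T$ whose robust risk is finite on $\Theta$, there is a separating system with $\mathbf c(x)\le2\mathcal R^*(\widetilde T,x)$ for all $x\in\Theta$.*

**Corollary 3.2.** *For every such $\widetilde T$ and every $\eta>0$, some procedure (3.3) satisfies*
$$\mathcal R^*(T\widehat x,x)\le8\,\mathcal R^*(\widetilde T,x)+2\eta\qquad\text{for all }x\in\Theta. \tag{3.4}$$
*Moreover, $V/2\le\mathcal R^*\le4V$, where $V$ is the infimum of $\sup_x\mathbf c(x)$ over separating systems.*

**Remark 3.1.** The procedure in (3.4) depends on $\widetilde T$, so this is a complete class theorem. Since it compares entire risk functions, it applies to adaptation as well as to minimaxity. The reduction to pairs of parameters is in the spirit of estimation by testing [3].

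**Remark 3.2.** Let $q=2$ and let $\Theta$ be finite. For each pair $x,x'$, condition (3.2) says that a quadratic polynomial in $y$ is nonnegative. This is a linear matrix inequality of order $p+1$ in the unknowns $(b_x,M_x)$. Thus $V$ is the value of a semidefinite program.

### 3.2 Selection among nested classes

For nested convex classes a single contrast suffices.

**Theorem 3.3.** *Consider a linear problem with $\Theta=\bigcup_i\Theta_i$, where $\Theta_1\subset\Theta_2\subset\dots$ are convex and symmetric.*

1. *Suppose that numbers $b_i\ge0$ and a measure $\mu$ satisfy*
$$\|Tx\|^2\le b_i+H_\mu(Ax)\qquad\text{for all }i\text{ and }x\in\Theta_i. \tag{3.5}$$
*Let $(\widehat\imath,\widehat x)$ minimize $b_i+H_\mu(Y-Ax)$ over $i$ and $x\in\Theta_i$, with tolerance $\eta$. Then*
$$\mathcal R^*(T\widehat x,x)\le6\inf_{i:\,x\in\Theta_i}b_i+6|\mu|+4\eta .$$
2. *Suppose that an estimator has robust risk $r_0$ at $x=0$ and robust risk at most $r_i<\infty$ on each $\Theta_i$. Then (3.5) holds with $b_i=6r_i$ and some $\mu$ with $|\mu|\le4r_0$.*

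## 4 Robust minimax risk

### 4.1 Linear problems

For a linear problem, set
$$\omega=\omega(\delta)=\sup\big\{\mathbf E\|TX\|^2:\ X\text{ takes finitely many values in }\Theta,\ AX\text{ is admissible}\big\}. \tag{4.1}$$
This is the largest mean squared size of the target for a random signal that could itself serve as a noise.

**Theorem 4.1.** *In every linear problem,*
$$\frac\omega4\le\sup_{Q\in\mathcal Q_n}\inf_{\widetilde T}\sup_{x\in\Theta}\mathbf E_{Q,x}\|\widetilde T-Tx\|^2\le\mathcal R^*\le4\omega. \tag{4.2}$$
*If $\omega<\infty$, then*
$$\omega=\min\big\{b+|\mu|:\ \|Tx\|^2\le b+H_\mu(Ax)\ \text{ for all }x\in\Theta\big\}. \tag{4.3}$$
*For an optimal $\mu$, minimizing $H_\mu(Y-Ax)$ over $\Theta$ with tolerance $\eta$ gives robust risk at most $4\omega+2\eta$. For $q=2$, the lower bound in (4.2) remains true if $Q$ is required to satisfy (2.4).*

**Remark 4.1.** In the second term of (4.2) the estimator knows the noise law. In the worst case, this knowledge is therefore worth at most a factor 16. The lower bound uses a noise that imitates the signal, as in the theory of arbitrarily varying channels [5].

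### 4.2 When white noise is least favourable

Let $q=2$, and let $g_1,g_2,\dots$ be independent standard Gaussian variables. A Banach space $\mathcal X$ has *type 2*, and a Banach space $\mathcal E$ has *cotype 2*, if there are constants $\tau_2$ and $c_2$ such that
$$\mathbf E\Big\|\sum g_ix_i\Big\|^2\le\tau_2^2\sum\|x_i\|^2,\qquad\sum\|e_i\|^2\le c_2^2\,\mathbf E\Big\|\sum g_ie_i\Big\|^2$$
for all finite families in $\mathcal X$ and $\mathcal E$, respectively.

A *problem on $(\mathcal X,\mathcal E)$* consists of integers $n,p$ and bounded linear maps $x\mapsto S_x\in L_2[0,1]$ and $T:\mathcal X\to\mathcal E$, with $\Theta$ the unit ball of $\mathcal X$.

**Theorem 4.2.** *Let $q=2$, and let $\mathcal X$ and $\mathcal E$ be infinite-dimensional Banach spaces. The following are equivalent.*

1. *There is $C$ such that $\mathcal R^*\le C\mathcal R^w$ in every problem on $(\mathcal X,\mathcal E)$.*
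2. *There is $C$ such that $\mathcal R^{lin}\le C\mathcal R^w$ in every problem on $(\mathcal X,\mathcal E)$.*
3. *$\mathcal X$ has type 2 and $\mathcal E$ has cotype 2.*

*Under the third condition, the constant in the first can be taken to be an absolute multiple of $\tau_2^2c_2^2$.*

**Remark 4.2.** This determines the scope of the method (1.5). For example, it works up to a constant for Sobolev spaces built on $L_u$ with $2\le u<\infty$ and losses $L_v$ with $1\le v\le2$, at every sampling frequency. Without type 2 or cotype 2 it can still succeed in individual problems, as Theorem 5.1 shows.

Sufficiency combines Theorem 4.1 with two known ideas. One is the use of Gaussian priors, as in [21, 12]. The other is the construction of linear algorithms by extending operators; see [4].

### 4.3 Noise with short memory

The noises of Sections 2.2 and 2.3 remember the vector $z$ throughout $[0,n]$. Independence between many short stretches of time does not remove the gap between $\mathcal R^w$ and $\mathcal R^*$.

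**Theorem 4.3.** *Let $q=2$ and $0<\epsilon\le1/2$, and consider the estimation of $S$ in $L_2[0,1]$. For all large $n$ there are $p\le n^3$ and a convex symmetric class $\Theta_n$ of signals bounded by $\sqrt\varkappa$ with the following properties.*

1. *$\mathcal R^w\le\varkappa\,n^{-\epsilon/5}$.*
2. *Every estimator has risk at least $\varkappa/4$ for some $S\in\Theta_n$ and some $Q\in\mathcal Q_n$ under which the noise increments on consecutive intervals of length at most $n^\epsilon$ are independent.*

## 5 Robust convergence rates

Let $1\le u,v\le\infty$, $k>1/u$ and $r>0$. Write $E_m(S)_u$ for the error of the best approximation of $S$ in $L_u[0,1]$ by trigonometric polynomials of degree at most $m$. Consider the Nikol'skii class
$$\Theta=\big\{S\text{ continuous and 1-periodic}:\ \|S\|_u\le r,\ \ E_m(S)_u\le rm^{-k}\text{ for all }m\ge1\big\}, \tag{5.1}$$
with the loss $\|\widetilde S-S\|_v^2$. For $u=\infty$ this is a Hölder–Zygmund class. Put
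$$\beta=k+\frac12+\frac1q-\frac1u,\qquad\alpha_1=\frac{2k}{2k+1},\qquad\alpha_2=\frac{k-1/u+1/v}{\beta},$$
$$\alpha=\min(\alpha_1,\alpha_2),\qquad k'=k-\Big(\frac1u-\frac1v\Big)_+ .$$
In this section, and in the proofs of its results, constants may depend on $k,u,v,q,r$.

**Theorem 5.1.** *Let $p\ge1$ and $\delta=\varkappa/n\le1/2$. If $\alpha_1\ne\alpha_2$ or $u=q$, then*
$$c\big(\delta^\alpha+p^{-2k'}\big)\le\mathcal R^*\le C\big(\delta^\alpha+p^{-2k'}\big). \tag{5.2}$$
*In the remaining case, (5.2) holds with $\delta^\alpha\ln^2(1/\delta)$ in place of $\delta^\alpha$ in the upper bound.*

**Remark 5.1.** One has $\alpha_2<\alpha_1$ exactly when
$$\frac{2k+1}v<\frac{2k}q+\frac1u. \tag{5.3}$$
The exponent $\alpha_2$ increases with $q$, and Wiener noise satisfies (1.2) for every $q$. So in the region (5.3), for $p\ge n^{1/(2k')}$, the white noise risk is smaller than $\mathcal R^*$ by a power of $n$. As $q\to\infty$, the exponent $\alpha$ tends to the classical Gaussian one [9]. Related effects of heavy-tailed independent noise on wavelet estimators are studied in [1].

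For example, let $q=2$ and $u=\infty$. The usual exponent $2k/(2k+1)$ survives only up to $v=2+1/k$. In the uniform norm the exponent is $k/(k+1)$. The case $u=v=q=2$ of [14] lies exactly on the boundary of (5.3).

**Theorem 5.2.** *Consider the class (5.1), with $p\ge1$ and $\delta\le1/2$.*

1. *Let $q=2$, $u=\infty$ and $2<v<\infty$. Then $\mathcal R^{lin}\ge c\,\delta^{k/(k+1-1/v)}$, and this exponent is strictly smaller than $\alpha$.*
2. *For every $K$ there is $c_K>0$ such that, for small $\delta$, an estimator with robust risk at most $K\delta^\alpha$ on $\Theta$ has robust risk at least $c_K\delta^\alpha$ at $S=0$.*
3. *Let $q=2$ and let $p\ge3$ be odd. Let $a_1,\dots,a_p$ be the discrete trigonometric orthonormal basis of $\mathbb R^p$, and put $\xi_j=I_n(f_{a_j})/\sqrt n$. There is a single noise law, satisfying (2.4) and*
$$\mathbf E\Big(\sum_{j=1}^ph_j(\xi_j^2-\varkappa)\Big)^2\le7\varkappa^2|h|^2,\qquad h\in\mathbb R^p, \tag{5.4}$$
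*under which the minimax risk is at least $c\,\delta^{\alpha_2}$.*

**Remark 5.2.** By the first assertion, nonlinear estimators are needed even for Hölder classes, on which linear ones are rate optimal in white noise. By the second, adaptation to smoothness requires assumptions beyond (1.2).

The properties (2.4) and (5.4) give the additional conditions $\mathbf C_1)$ and $\mathbf C_2)$ of [14] at the sampling frequency in use. By the third assertion, they do not remove the term $\delta^{\alpha_2}$.

## 6 Proofs

The letters $\varepsilon,\varepsilon_i$ denote independent random signs, independent of all other variables.

### 6.1 Proof of Theorem 3.1 and Corollary 3.2

By (3.2) and (3.3),
$$\rho^2(T\widehat x,Tx)\le4J_x(Y)+2\eta=4b_x+4H_{\mu_x}(z)+2\eta .$$
The first assertion follows from (3.1).

For the second, take $\Phi$ from (2.2), fix $x$, and put $h(z)=\rho^2(\Phi(Ax+z),Tx)$. If $z$ is admissible and takes finitely many values, then $\varepsilon z$ is admissible and centred. Hence
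$$\mathbf Eh(z)\le2\,\mathbf Eh(\varepsilon z)\le2\mathcal R^*(\widetilde T,x).$$
Lemma A.1 gives $b_x$ and $\mu_x$ with $b_x+|\mu_x|\le2\mathcal R^*(\widetilde T,x)$ and
$$\rho^2(\Phi(y),Tx)\le b_x+H_{\mu_x}(y-Ax)\qquad\text{for all }y\in\mathbb R^p. \tag{6.1}$$
The triangle inequality through $\Phi(y)$ gives (3.2).

The corollary follows by combining the two assertions, and letting $\eta\to0$ for the minimax bound. $\square$

### 6.2 Proof of Theorem 3.3

Let $x\in\Theta_i$. Put $\widehat z=Y-A\widehat x$ and $h=(\widehat x-x)/2$. Then $h\in\Theta_{\max(i,\widehat\imath)}$ and $Ah=(z-\widehat z)/2$. By (3.5) and convexity,
$$\|T\widehat x-Tx\|^2\le4b_{\max(i,\widehat\imath)}+2H_\mu(z)+2H_\mu(\widehat z). \tag{6.2}$$
The definition of the procedure gives
$$b_{\widehat\imath}+H_\mu(\widehat z)\le b_i+H_\mu(z)+\eta .$$
If $\widehat\imath\ge i$, the right side of (6.2) is thus at most $4b_i+6H_\mu(z)+4\eta$. If $\widehat\imath<i$, it is at most $6b_i+4H_\mu(z)+2\eta$. Taking expectations proves the first assertion.

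For the second, (6.1) at $x=0$ gives $\|\Phi(y)\|^2\le b+H_\nu(y)$ for some $b,\nu$ with $b+|\nu|\le2r_0$. Inequality (2.2) with $z=0$ gives $\|\Phi(Ax)-Tx\|^2\le r_i$ on $\Theta_i$. Therefore
$$\|Tx\|^2\le2r_i+2b+2H_\nu(Ax),\qquad x\in\Theta_i .$$
Since $r_0\le r_i$, we may take $\mu=2\nu$. $\square$

### 6.3 Proof of Theorem 4.1

Let $X$ be as in (4.1). Replacing it by $\varepsilon X$, we may assume that it is centred. Let $X'$ be an independent copy. Use the law of $X$ as a prior, and take the noise of Section 2.2 with $z=AX'$. For $q=2$ one may take the noise (2.3) instead.

The data are unchanged when $X$ and $X'$ are interchanged. Thus every estimator satisfies
$$\mathbf E\|\widetilde T-TX\|^2=\tfrac12\mathbf E\big(\|\widetilde T-TX\|^2+\|\widetilde T-TX'\|^2\big)\ge\tfrac14\mathbf E\|TX-TX'\|^2\ge\tfrac14\mathbf E\|TX\|^2 .$$
The last step is Jensen's inequality, conditionally on $X$. This proves the first inequality in (4.2). The second is immediate.

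Suppose that $\omega<\infty$. Lemma A.1, applied on $\Theta$ to $x\mapsto Ax$ and $x\mapsto\|Tx\|^2$, gives a pair $(b,\mu)$ that is feasible in (4.3) and has $b+|\mu|\le\omega$. By (3.1), every feasible pair has $b+|\mu|\ge\omega$. This proves (4.3).

For a single class, $H_\mu(\widehat z)\le H_\mu(z)+\eta$. Hence (6.2) gives
$$\|T\widehat x-Tx\|^2\le4b+4H_\mu(z)+2\eta ,$$
and the upper bound follows. $\square$

### 6.4 Proof of Theorem 4.2

The second condition implies the first by (1.5). We show that the third implies the second, and that the first implies the third.

**Step 1. Type and cotype bound $\omega$ by $\mathcal R^w$.** Let $X$ in (4.1) take the values $x_i$ with probabilities $w_i$, and put $G=\sum\sqrt{w_i}\,g_ix_i$. Then
$$\mathbf E\|G\|^2\le\tau_2^2,\qquad\mathbf E\|TG\|^2\ge c_2^{-2}\,\mathbf E\|TX\|^2,\qquad\operatorname{Cov}(AG)\le\delta I .$$
There is an absolute constant $K\ge1$ such that $\mathbf E\|Z\|^4\le K(\mathbf E\|Z\|^2)^2$ for all centred Gaussian vectors $Z$ in normed spaces [23]. Put $\lambda^2=1/(8K\tau_2^2)$, and let $G'$ be an independent copy of $G$. By Markov's inequality, the event
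$$D=\{\lambda G\in\Theta,\ \lambda G'\in\Theta\}$$
satisfies $\mathbf P(D^c)\le1/(4K)$.

Take $x=\lambda G$ and the noise (2.3) with $z=\lambda AG'$. This noise is a Wiener process independent of $G$, and the data are symmetric in $(G,G')$. As in Section 6.3, the maximal white noise risk of any estimator is at least
$$\mathbf E\|\widetilde T-\lambda TG\|^2\mathbf 1_D\ge\frac{\lambda^2}4\mathbf E\|TG-TG'\|^2\mathbf 1_D\ge\frac{\lambda^2}8\mathbf E\|TG-TG'\|^2=\frac{\lambda^2}4\mathbf E\|TG\|^2 .$$
The second inequality uses the Cauchy–Schwarz inequality on $D^c$. Hence
$$\omega\le32K\tau_2^2c_2^2\,\mathcal R^w. \tag{6.3}$$
Together with Theorem 4.1, this proves the last assertion of the theorem.

**Step 2. Type and cotype bound $\mathcal R^{lin}$ by $\omega$.** By (4.3) and homogeneity, for every $\eta>0$ there are $b>0$ and a $p\times p$ matrix $N$ such that
$$\|Tx\|^2\le b\|x\|^2+|NAx|^2\quad(x\in\mathcal X),\qquad b+\delta\operatorname{tr}N'N\le\omega+\eta .$$
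Give $\mathcal X\oplus\mathbb R^p$ the norm $(b\|x\|^2+|w|^2)^{1/2}$. Its type 2 constant is at most $\tau_2$. The map $(x,NAx)\mapsto Tx$ is a contraction defined on a subspace.

Maurey's extension theorem [7, Chapter 12] states that an operator from a subspace of a type 2 space into a cotype 2 space extends to the whole space. Its norm grows by a factor depending only on $\tau_2$ and $c_2$. Let $U$ be such an extension. The linear estimator $U(0,NY)$ has error $U(-x,Nz)$. Its robust risk on $\Theta$ is therefore at most $\|U\|^2(\omega+\eta)$. With (6.3), this gives the second condition.

From now on assume the first condition, so that $\omega\le4C\mathcal R^w$ in every problem. Every bounded linear $A:\mathcal X\to\mathbb R^p$ occurs, by taking $S_x=f_{Ax}$. After rescaling $A$, we may suppose that $\delta=1$.

**Step 3. The space $\mathcal E$ has cotype 2.** Given $e_1,\dots,e_p\in\mathcal E$, put $Uw=\sum w_ie_i$. Choose $A$ so that $A\Theta$ contains the Euclidean ball of radius $\sqrt p$, and let $T=UA$. The estimator $UY$ shows that $\mathcal R^w\le\mathbf E\|\sum g_ie_i\|^2$.

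Choose $X$ so that $AX$ is $\sqrt p$ times a uniformly chosen coordinate vector. Then $AX$ is admissible, so $\omega\ge\sum\|e_i\|^2$. This is the cotype inequality.

**Step 4. An inequality on subspaces of $\mathcal X$.** We show that for every finite-dimensional $F\subset\mathcal X$ and all $\varphi_1,\dots,\varphi_m\in F^*$,
$$s:=\Big(\sum\|\varphi_i\|_{F^*}^2\Big)^{1/2}\le32C\,\mathbf E\Big\|\sum g_i\varphi_i\Big\|_{F^*}. \tag{6.4}$$
Assume that $s>0$. Extend the functionals to $\mathcal X$, and write $\varphi=(\varphi_1,\dots,\varphi_m)$. Choose unit vectors $x_i\in F$ with $\varphi_i(x_i)=\|\varphi_i\|_{F^*}$. Let $X=x_i$ with probability $w_i=\|\varphi_i\|_{F^*}^2/s^2$.

The matrix $\Sigma=\mathbf E\varphi(X)\varphi(X)'$ equals $VV'$, where $V_{ji}=\sqrt{w_i}\,\varphi_j(x_i)$. Therefore
$$\operatorname{tr}\Sigma^{1/2}\ge\operatorname{tr}V=s .$$

Fix $\eta>0$ and put $B=(\Sigma+\eta I)^{1/2}$. There are finitely many functionals $\psi_l\in\mathcal X^*$, vanishing on $F$, such that
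$$\langle a,\varphi(h)\rangle\le\Big\|\sum a_i\varphi_i\Big\|_{F^*}+2\eta|a|\qquad\text{for all }a\in\mathbb R^m \tag{6.5}$$
whenever $\|h\|\le1$ and $\max_l|\psi_l(h)|\le\eta$. To construct them, take a fine net of the unit sphere of $\mathbb R^m$. For each $a$ in the net, subtract from $\sum a_i\varphi_i$ a norm-preserving extension of its restriction to $F$. This gives (6.5) on the net with $\eta$ in place of $2\eta$. Both sides are Lipschitz in $a$, uniformly in $h$, so (6.5) follows.

By Dvoretzky's theorem [23], there is a linear map $\iota:\mathbb R^m\to\mathcal E$ with $|w|\le\|\iota w\|\le2|w|$. For $L>0$ consider the problem
$$Ax=\big(B^{-1}\varphi(x),\,L\psi(x)\big),\qquad Tx=\iota B^{-1/2}\varphi(x).$$
Since $\psi(X)=0$ and $B^{-1}\Sigma B^{-1}\le I$, the vector $AX$ is admissible. Hence
$$\omega\ge\operatorname{tr}(\Sigma B^{-1}). \tag{6.6}$$

In white noise we observe $Y_1=w+g$ and $Y_2=L\psi(x)+\widetilde g$, where $w=B^{-1}\varphi(x)$ and $g,\widetilde g$ are standard Gaussian. Round each coordinate of $Y_2/L$ to the nearest multiple $m_l$ of $\eta$. Let $\mathcal K$ be the closure of
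$$\big\{B^{-1}\varphi(x'):\ \|x'\|\le1,\ |\psi_l(x')-m_l|\le\eta\text{ for all }l\big\}.$$
Let $\widehat w$ be the projection of $Y_1$ onto this convex set in the norm $|B^{1/2}\cdot|$, or zero if the set is empty. Estimate $Tx$ by $\iota B^{1/2}\widehat w$.

On the event $\max_l|\widetilde g_l|\le L\eta/2$ we have $w\in\mathcal K$. The projection inequality, followed by (6.5) with $h=(x'-x)/2$, gives
$$|B^{1/2}(\widehat w-w)|^2\le\langle g,B(\widehat w-w)\rangle\le2\Big\|\sum g_i\varphi_i\Big\|_{F^*}+4\eta|g| .$$
The loss is bounded uniformly in $L$ and $x\in\Theta$, and the probability of the complementary event tends to zero as $L\to\infty$. So
$$\limsup_{L\to\infty}\mathcal R^w\le8\,\mathbf E\Big\|\sum g_i\varphi_i\Big\|_{F^*}+16\eta\sqrt m .$$
Combine this with (6.6) and let $\eta\to0$. Since $\operatorname{tr}(\Sigma B^{-1})\to\operatorname{tr}\Sigma^{1/2}$, we obtain (6.4).

**Step 5. The space $\mathcal X$ has type 2.** If $F$ is 2-isomorphic to $\ell_1^m$, then (6.4) for the coordinate functionals gives $\sqrt m\le C'\sqrt{\ln2m}$. Thus $\mathcal X$ does not contain the spaces $\ell_1^m$ uniformly.

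By Pisier's theorem [22], [23, Chapter 2], such a space is $K$-convex. This means that the projections $\Psi\mapsto\sum_{i\le m}g_i\mathbf E(g_i\Psi)$ on the Gaussian space $L_2(\mathcal X)$ have norms at most some $K_{\mathcal X}$ independent of $m$. By restriction and duality, the same bound holds on $L_2(F^*)$.

Given $x_1,\dots,x_m$, let $F$ be their span. Let $\Psi$ be a unit vector of $L_2(F^*)$ that norms $\sum g_ix_i$, and put $\varphi_i=\mathbf E(g_i\Psi)$. By (6.4),
$$\Big(\mathbf E\Big\|\sum g_ix_i\Big\|^2\Big)^{1/2}=\sum\varphi_i(x_i)\le32CK_{\mathcal X}\Big(\sum\|x_i\|^2\Big)^{1/2}.\qquad\square$$

### 6.5 Proof of Theorem 4.3

We restrict polynomials to random lines, a device taken from the local decoding of Reed–Muller codes [24]. Constants may depend on $\epsilon$.

Let $m=\lceil2/\epsilon\rceil+1$ and choose a prime $\ell\in[n^\epsilon/2,n^\epsilon]$. Put $p=\ell^m\le n^3$ and $N=\lceil n/\ell\rceil$. Let $d$ be the least nonnegative integer with $(d+1)^{m-1}>m!\,N$. Then $d+1\le Cn^{\epsilon/2}$, so $d\le\ell/2$ for large $n$. The space $\mathcal P$ of polynomials of total degree at most $d$ on $\mathbb F_\ell^m$ has dimension $D=\binom{d+m}m$, and
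$$N(d+1)<D\le(d+1)^m\le Cn^{1-\epsilon/2}. \tag{6.7}$$

Label the $p$ cells by the points of $\mathbb F_\ell^m$, and let $w(t)$ be the label of the cell containing $t$ modulo 1. Set
$$S_P(t)=\sqrt\varkappa\,\cos\frac{2\pi P(w(t))}\ell,\qquad\Theta_n=\operatorname{conv}\{\pm S_P:\ P\in\mathcal P\}.$$

*White noise.* The map $A$ is an isometry on $\Theta_n$. The least squares estimator over $\Theta_n$ satisfies $\|\widehat S-S\|_2^2\le\langle z,A\widehat S-AS\rangle$. By (6.7), for large $n$,
$$\mathcal R^w\le\mathbf E\max_P|\langle z,AS_P\rangle|\le\sqrt{2\delta\varkappa\ln(2\ell^D)}\le\varkappa\,n^{-\epsilon/5}.$$

*The unfavourable noise.* Split $[0,n]$ into $N$ intervals $\mathcal I_j$ of length $\ell$, the last possibly shorter. Take independent uniformly distributed affine lines $\Lambda_j\subset\mathbb F_\ell^m$. For the signal $S_P$, let
$$d\xi_t=S_P(t)\big(\ell^{m-1}\mathbf 1_{\{w(t)\in\Lambda_j\}}-1\big)\,dt,\qquad t\in\mathcal I_j .$$
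For $f\in L_2[0,n]$, put $h(w)=p\int_{\mathcal I_j}fS_P\mathbf 1_{\{w(t)=w\}}\,dt$. Then
$$\int_{\mathcal I_j}f\,d\xi=\frac1\ell\sum_{w\in\Lambda_j}h(w)-\frac1p\sum_wh(w).$$
Two distinct points lie on exactly one line. The first term therefore has the same mean and variance as the average of a sample of size $\ell$ drawn without replacement. So the integral is centred, and its variance is at most
$$\frac1{\ell p}\sum_wh^2(w)\le\varkappa\int_{\mathcal I_j}f^2\,dt .$$
Here we used the Cauchy–Schwarz inequality on sets of measure at most $\ell/p$. Independence of the lines now gives (1.2).

*The lower bound.* Let $P$ be uniform on $\mathcal P$. The whole trajectory of $y$ is determined by the lines and the restrictions of $P$ to them. Condition on this information.

Each line imposes at most $d+1$ linear conditions on a polynomial. By (6.7), some nonzero $P_0\in\mathcal P$ vanishes on all the lines. The conditional law of $P$ is invariant under adding multiples of $P_0$. Wherever $P_0(w)\ne0$, the value $P(w)$ is thus uniform, and $S_P$ has conditional variance $\varkappa/2$.

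By the Schwartz–Zippel lemma, $P_0$ vanishes on at most a fraction $d/\ell\le1/2$ of the points. The Bayes risk is therefore at least $\varkappa/4$. $\square$

### 6.6 Proof of Theorem 5.1

By Theorem 4.1 it suffices to estimate $\omega$.

*Lower bound.* Fix a smooth function $\chi_0$ supported in $(0,1)$, with $\int\chi_0=0$ and $\int\chi_0^2=1$. For an integer $d\ge1$, the functions
$$e_i(t)=\sqrt d\,\chi_0(dt-i+1),\qquad1\le i\le d,$$
are orthonormal on $[0,1]$ and have disjoint supports. Extend them periodically.

Every $x$ in their span satisfies $\|x^{(l)}\|_u\le C_ld^l\|x\|_u$. Jackson's inequality $E_m(x)_u\le C_lm^{-l}\|x^{(l)}\|_u$ [6], with an integer $l>k$, shows that $x\in\Theta$ as soon as $\|x\|_u\le cd^{-k}$. Hence, for a small $c$ and $I$ uniform on $\{1,\dots,d\}$, the random functions
$$X_1=c\,d^{-k-1/2}\sum_i\varepsilon_ie_i,\qquad X_2=c\,d^{-k-1/2+1/u}\,e_I \tag{6.8}$$
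take values in $\Theta$. Their $L_v$ norms are of order $d^{-k}$ and $d^{-(k-1/u+1/v)}$.

For $\|f\|_2=1$, the inequalities of Khintchine and Bessel give
$$\big(\mathbf E|\langle X_1,f\rangle|^q\big)^{1/q}\le d^{-k-1/2},\qquad\big(\mathbf E|\langle X_2,f\rangle|^q\big)^{1/q}\le d^{-\beta}.$$
Thus $AX_1$ is admissible for $d=\lceil\delta^{-1/(2k+1)}\rceil$, and $AX_2$ is admissible for $d=\lceil\delta^{-1/(2\beta)}\rceil$. It follows that
$$\omega(\delta)\ge c\,\delta^\alpha\qquad\text{for all }p\ge1,\ \delta\le1/2. \tag{6.9}$$
For $d=p$ we have $AX_1=AX_2=0$, which gives $\omega\ge cp^{-2k'}$.

*Upper bound.* Let $X$ be as in (4.1). Use the operators $P$ and $\Delta_j$ of Lemma A.3, and put $Z=PX$. Then $\|X-Z\|_v\le Cp^{-k'}$, so it remains to bound $\mathbf E\|Z\|_v^2$.

Let $d=2^j$. The value $\Delta_jZ(t)$ is the scalar product of $Z$ with a function whose $L_2$ norm is at most $C\sqrt d$. Since $Z=Pf_{AX}$ and $P$ is bounded on $L_2$, this value equals $\langle a,AX\rangle$ for some $|a|\le C\sqrt d$. Integrating (2.1) over $t$ and using Lemma A.3, we get
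$$\mathbf E\|\Delta_jZ\|_q^q\le(C\delta d)^{q/2},\qquad\|\Delta_jZ\|_u\le Cd^{-k}.$$

For $\theta\in[0,1]$ define $w$ by $1/w=\theta/q+(1-\theta)/u$. Hölder's inequality gives $\|f\|_w\le\|f\|_q^\theta\|f\|_u^{1-\theta}$. Together with Nikol'skii's inequality (A.2), this yields
$$\big(\mathbf E\|\Delta_jZ\|_v^2\big)^{1/2}\le C\delta^{\theta/2}d^{\,\Gamma(\theta)}, \tag{6.10}$$
where
$$\Gamma(\theta)=\frac\theta2-(1-\theta)k+\Big(\frac1w-\frac1v\Big)_+=\max\Big\{\Big(k+\frac12\Big)(\theta-\alpha_1),\ \beta(\theta-\alpha_2)\Big\}.$$
Both slopes are positive, $0<\alpha<1$, and $\Gamma(\alpha)=0$.

If $\alpha_1\ne\alpha_2$ or $u=q$, then $\Gamma$ is linear near $\alpha$, with some slope $s>0$. Apply (6.10) with $\theta=\alpha\pm\eta$ for a small fixed $\eta$, and sum over $j$:
$$\big(\mathbf E\|Z\|_v^2\big)^{1/2}\le C\delta^{\alpha/2}\sum_{j\ge0}\min\big\{(\sqrt\delta\,2^{js})^\eta,\ (\sqrt\delta\,2^{js})^{-\eta}\big\}\le C\delta^{\alpha/2}.$$

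In the remaining case, use $\theta=\alpha$ for $j\le C\ln(1/\delta)$. For larger $j$ use $\theta=0$, for which $\Gamma(0)=-k'<0$. This gives the bound $C\delta^{\alpha/2}\ln(1/\delta)$. $\square$

### 6.7 Proof of Theorem 5.2

*First assertion.* For a linear estimator, the map $\Phi$ in (2.2) is linear. Put $W=\Phi A$ and $w_i=\langle We_i,e_i\rangle$.

The vector $z=\varepsilon\sqrt{\delta d}\,Ae_I$ is centred, and it is admissible by Bessel's inequality. Hölder's inequality gives $\|We_i\|_v\ge cd^{1/2-1/v}|w_i|$. So the robust risk at zero is at least
$$c\,\delta d^{1-2/v}\sum_iw_i^2 .$$
Next take zero noise and average over the signal $X_1$ of (6.8). Since $v\ge2$, the maximal risk is at least
$$\mathbf E\|WX_1-X_1\|_2^2\ge c\,d^{-2k-1}\sum_i(1-w_i)^2 .$$
Adding the two bounds gives $\mathcal R^{lin}\ge c\min(\delta d^{2-2/v},d^{-2k})$. Take $d=\lceil\delta^{-1/(2k+2-2/v)}\rceil$.

The resulting exponent $k/(k+1-1/v)$ is less than $\alpha_1$ because $v>2$. It is less than $\alpha_2=(k+1/v)/(k+1)$ because $(1/v)(1-1/v)>0$.

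*Second assertion.* Let $r_0$ be the robust risk at zero. Apply Theorem 3.3(2) to the single class $\Theta$. Integrate (3.5) against the random signals that define $\omega(\lambda\delta)$. By (6.9), for $\lambda\delta\le1/2$,
$$c(\lambda\delta)^\alpha\le6K\delta^\alpha+4\lambda^{q/2}r_0 .$$
It suffices to fix $\lambda$ with $c\lambda^\alpha\ge12K$.

*Third assertion.* Let $x_0$ be a value of $X_2$ with $d=\lceil\delta^{-1/(2\beta)}\rceil$. Since $q=2$,
$$\|x_0\|_1\le\sqrt\delta,\qquad\|x_0\|_v^2\ge c\,\delta^{\alpha_2}.$$
Put $X=\varepsilon x_0(\cdot-U)$, with $U$ uniform on $\{1/p,\dots,1\}$, and let $\zeta_j=\langle a_j,AX\rangle$. Then $\zeta_1=0$, and for $1\le m\le(p-1)/2$,
$$\zeta_{2m}+i\zeta_{2m+1}=\sqrt2\,\varepsilon\,c_me^{2\pi imU},\qquad|c_m|\le\|x_0\|_1 ,$$
with nonrandom $c_m$. The $\zeta_j$ are uncorrelated and have variances at most $\delta$. Hence $AX$ is admissible, and Section 6.3 with the noise (2.3) gives the required lower bound.

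For this noise, $(\xi_j)$ has the law of $\sqrt n\,(\zeta_j+\gamma_j)$. The $\gamma_j$ are independent centred Gaussian variables of variance at most $\delta$, independent of $\zeta$. The centred squares of $\zeta_{2m}$ and $\zeta_{2m+1}$ are $\pm\operatorname{Re}(c_m^2e^{4\pi imU})$. Since $p$ is odd, these are uncorrelated for different $m$, and
$$\operatorname{Var}\sum_jh_j\zeta_j^2=\frac12\sum_m(h_{2m}-h_{2m+1})^2|c_m|^4\le\delta^2|h|^2 .$$
The variances of $2\sum h_j\zeta_j\gamma_j$ and $\sum h_j\gamma_j^2$ are at most $4\delta^2|h|^2$ and $2\delta^2|h|^2$. The three sums are uncorrelated, and (5.4) follows. $\square$

## 7 Conclusion

Under the moment condition (1.2), robust estimation from discrete data reduces, within absolute constants, to the choice of penalties and contrasts satisfying the deterministic inequality (3.2). For linear problems the minimax risk is given, within a factor 4, by (4.1).

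For $q=2$ and infinite-dimensional spaces, the comparison with white noise used in [13, 14] is valid up to a constant in all linear problems exactly when the signal space has type 2 and the target space has cotype 2. Outside this range the convergence rate can change, and linear estimators can fail on Hölder classes.

Two questions remain open. One is to find exact asymptotic constants for classes that are not ellipsoids. The other is to characterize the risk for noises with a prescribed memory length. Theorem 4.3 shows that the answer to the second is not always the Gaussian risk.

## 8 Appendix

### A.1 Domination by a contrast

The next lemma is a form of the classical duality for moment problems [11]. Its proof is the separation argument used for Pietsch's domination theorem [7].

**Lemma A.1.** *Let $z:\Omega\to\mathbb R^p$ and $h:\Omega\to[0,\infty)$ be maps on a set $\Omega$, with $z(o)=0$ for some $o\in\Omega$. Let $V$ be the supremum of $\mathbf E_\pi h$ over finitely supported probabilities $\pi$ under which $z$ is admissible. If $V<\infty$, there are $b\ge0$ and $\mu$ with $b+|\mu|=V$ and $h\le b+H_\mu(z)$ on $\Omega$.*

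**Proof.** Let $\mathbb S$ be the unit sphere, and put $F_\pi(a)=\delta^{-q/2}\mathbf E_\pi|\langle a,z\rangle|^q-1$. In $C(\mathbb S)\times\mathbb R$ consider the convex sets
$$\{(F_\pi,\mathbf E_\pi h):\ \pi\text{ finitely supported}\}\qquad\text{and}\qquad\{(F,t):\ \max F<0,\ t>V\}.$$
They are disjoint, and the second is open. By the Hahn–Banach theorem, some nonzero functional $(F,t)\mapsto\lambda t-\int F\,d\mu$ is no larger on the first set than on the second.

Since it is bounded below on the second set, we have $\lambda\ge0$ and $\mu\ge0$. Its infimum there is $\lambda V$. Taking point masses for $\pi$ gives
$$\lambda h-H_\mu(z)+|\mu|\le\lambda V\qquad\text{on }\Omega. \tag{A.1}$$
If $\lambda=0$, evaluation at $o$ gives $\mu=0$, which is impossible. So we may take $\lambda=1$. Then $b=V-|\mu|\ge h(o)\ge0$, and (A.1) is the assertion. $\square$

### A.2 Measurable minimization

**Lemma A.2.** *Let $(J_x)$ be any family of nonnegative continuous functions on $\mathbb R^p$, and let $\eta>0$. There is a countably valued Borel map $\widehat x$ with $J_{\widehat x(y)}(y)\le\inf_xJ_x(y)+\eta$ for all $y$.*

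**Proof.** For rational $s$, the set $\{\inf_xJ_x<s\}$ is the union of the open sets $\{J_x<s\}$. By the Lindelöf property, countably many of them cover it. Hence the infimum over a suitable countable subfamily equals $\inf_xJ_x$ everywhere. Choose the first member of this subfamily that is within $\eta$ of the infimum. $\square$

### A.3 Reconstruction from cell integrals

We use Nikol'skii's inequality [6]: a trigonometric polynomial $f$ of degree at most $2d$, where $d\ge1$, satisfies
$$\|f\|_v\le Cd^{(1/w-1/v)_+}\|f\|_w,\qquad1\le v,w\le\infty. \tag{A.2}$$

Let $\chi$ be a smooth even function, equal to 1 on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. Let $V_j$ multiply the $m$-th Fourier coefficient by $\chi(m2^{-j-3})$. Put $\Delta_0=V_0$ and $\Delta_j=V_j-V_{j-1}$.

**Lemma A.3.** *For every $p$ there is a linear operator $P$ into the trigonometric polynomials of degree at most $p/4$, with $Px=Pf_{Ax}$. Its norm on each $L_w$, $1\le w\le\infty$, is bounded by an absolute constant. For $x$ in the class (5.1),*
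$$\|x-Px\|_v\le Cp^{-k'},\qquad\|\Delta_jPx\|_u\le C2^{-jk}\quad(j\ge0).$$

**Proof.** Put $s_l=(l-1/2)/p$ and $\kappa(s)=\chi(s)\,\pi s/\sin(\pi s)$. Define
$$K(t)=\sum_m\kappa(m/p)e^{2\pi imt},\qquad Px(t)=\sum_{l=1}^pK(t-s_l)\int_{(l-1)/p}^{l/p}x(s)\,ds .$$
Poisson summation gives $|K(t)|\le Cp\,(1+p\operatorname{dist}(t,\mathbb Z))^{-2}$. Thus $P$ is uniformly bounded on $L_1$ and $L_\infty$, and by interpolation on every $L_w$. The same argument applies to the operators $V_j$.

The integral of $e^{2\pi imt}$ over the $l$-th cell is $e^{2\pi ims_l}\sin(\pi m/p)/(\pi m)$. Discrete orthogonality then shows that $P$ reproduces trigonometric polynomials of degree at most $p/8$. Consequently
$$\|x-Px\|_w\le CE_{[p/8]}(x)_w .$$

For $j\ge1$, the operator $\Delta_j$ annihilates polynomials of degree at most $2^{j-1}$. Hence $\|\Delta_jx\|_u\le C2^{-jk}$, and (A.2) gives $\|\Delta_jx\|_v\le C2^{-jk'}$. Summation yields $E_m(x)_v\le C(1+m)^{-k'}$. It follows that
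$$\|x-Px\|_v\le Cp^{-k'},\qquad\|x-Px\|_u\le Cp^{-k}.$$
If $2^j\le p$, then $\|\Delta_jPx\|_u\le C2^{-jk}+Cp^{-k}\le C2^{-jk}$. If $2^j>p$, then $\Delta_jPx=0$. $\square$
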